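# CHARACTERIZING SURROGATE DUALITY FOR TWO CLASSES OF NONCONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki and Kuroiwa proved that, for continuous cone-convex constraints, closedness of a certain cone is equivalent to surrogate strong duality, and to surrogate min-max duality, for all upper semicontinuous quasiconvex objectives. We extend their theorem to two classes of nonconvex constraint mappings. If every surrogate feasible set is closed and convex, closedness remains necessary and sufficient. Our main case is a nondegenerate $C^1$ conic system on a Banach space with finite-dimensional range, whose feasible set need not be convex or connected. There both dualities are equivalent to closedness together with a first-order condition on pairs of points, called the visibility condition.

**Key words:** *surrogate duality, quasiconvex programming, nonconvex constraints, constraint qualification, visibility.*

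**Mathematics Subject Classification:** *90C26, 90C46, 26B25.*

## 1 Introduction

A constraint qualification characterizes a duality theorem if it holds exactly when the theorem is valid for a whole class of objectives. For Lagrange duality in convex programming, such conditions were given by Jeyakumar [8]. Lagrange-type duality for quasiconvex problems is treated in the same spirit in [5, 17].

Surrogate duality keeps the objective and aggregates the constraints into one inequality. Its basic theory is found in [6, 7, 10, 12]. Suzuki and Kuroiwa [16] introduced the closed cone constraint qualification for surrogate duality (S-CCCQ). They proved that it characterizes surrogate strong duality for upper semicontinuous (usc) quasiconvex objectives; a robust version appears in [19]. In [18] they showed that S-CCCQ also characterizes surrogate min-max duality for these objectives. All three papers assume convex constraints. Surrogate duals are also used for nonconvex problems [11], but we know of no comparable characterization for nonconvex feasible sets. Closedness of the cone is then insufficient, and linear objectives no longer detect a failure of duality.

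In this paper, we extend the main theorem of [18] to two classes of systems. The first consists of systems whose surrogate feasible sets are closed and convex. It contains the setting of [18], and the extension follows from a minimax argument. The second consists of nondegenerate $C^1$ systems on Banach spaces with finite-dimensional range, with no convexity assumption on the constraint mapping. It includes nonlinear programs satisfying the linear independence constraint qualification (LICQ) at every feasible point, and nondegenerate nonlinear semidefinite programs.

For the second class, we show that exactly one further condition is needed. The key step is a rigidity theorem. Under this condition, each infeasible point of the closed convex hull of the feasible set has a single multiplier which excludes every infeasible point visible from it. Systems outside the two classes, such as integer programs, are not covered.

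Section 2 fixes notation and recalls known results. Section 3 proves the characterization. Section 4 compares it with the convex theory and gives examples.

## 2 Preliminaries

Let $X$ and $Y$ be real locally convex Hausdorff spaces, $C\subset X$ a closed convex set, and $K\subset Y$ a nonempty closed convex cone. Put $K^+=\{\lambda\in Y^*\mid \lambda\ge0\text{ on }K\}$. For $g:X\to Y$, let
$$A=C\cap g^{-1}(-K),\qquad D=\operatorname{cl}\operatorname{co}A,\qquad B_\lambda=\{x\in C\mid \lambda\circ g(x)\le0\}\quad(\lambda\in K^+).$$
We always assume $A\ne\emptyset$. By the bipolar theorem, $A=\bigcap_{\lambda\in K^+}B_\lambda$. For $y\in A$, put
$$\Lambda(y)=\{\lambda\in K^+\mid\lambda\circ g(y)=0\}.$$

We write $N_C(y)$ for the normal cone of convex analysis, and $(y,z]=\{y+t(z-y)\mid 0<t\le1\}$. Open and closed segments are denoted similarly. The support function of a set $F$ is $\delta_F^*$, so $(v,\alpha)\in\operatorname{epi}\delta_F^*$ means that $v\le\alpha$ on $F$. The cone
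$$S=\bigcup_{\lambda\in K^+}\operatorname{epi}\delta^*_{B_\lambda}$$
lies in the $w^*$-closed set $\operatorname{epi}\delta_A^*$.

A function $f:X\to\overline{\mathbb R}$ is quasiconvex if its sublevel sets are convex, and quasiaffine if both $f$ and $-f$ are quasiconvex. *Surrogate strong duality* for $f$ is the equality
$$\inf_{A}f=\max_{\lambda\in K^+}\inf_{B_\lambda}f.$$
When $f$ attains its minimum on $A$, it is called *surrogate min-max duality*. The equality is equivalent to
$$B_\lambda\cap U_f=\emptyset\ \text{ for some }\lambda\in K^+,\qquad\text{where } U_f=\{x\in X\mid f(x)<\textstyle\inf_Af\}.\tag{2.1}$$
The set $U_f$ misses $A$, and it is open and convex if $f$ is usc and quasiconvex. By (2.1), strong duality holds for every $v\in X^*$ if and only if $S=\operatorname{epi}\delta_A^*$.

Suppose that $g$ is continuous and $K$-convex, that is, $\lambda\circ g$ is convex for all $\lambda\in K^+$. Then $\operatorname{epi}\delta^*_{B_\lambda}=\operatorname{cl}[\operatorname{cone}\operatorname{epi}(\lambda\circ g)^*+\operatorname{epi}\delta_C^*]$, and S-CCCQ says that $S$ is $w^*$-closed [16]. By [18, Theorem 3.3], S-CCCQ is equivalent to strong duality for all usc quasiconvex functions, or for all $v\in X^*$. It is also equivalent to min-max duality for all usc quasiconvex, or all usc quasiaffine, functions, even with the minimizer fixed.

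We use two classical results. Here $T_A(y)$ is the contingent cone, the set of limits of vectors $d_k$ such that $y+t_kd_k\in A$ for some $t_k\downarrow0$.

**Theorem 2.1** (Ekeland [4])**.** *Let $F$ be a closed subset of a Banach space, $\varphi:F\to\mathbb R$ continuous and bounded below, $y_0\in F$ and $\varepsilon>0$. Then some $y\in F$ with $\varphi(y)\le\varphi(y_0)$ minimizes $\varphi+\varepsilon\|\cdot-y\|$ on $F$.*

**Theorem 2.2** (Robinson [13]; see [3, Section 2.3])**.** *Let $X$ and $Y$ be Banach spaces, $g$ of class $C^1$, and $y\in A$. Suppose that*
$$0\in\operatorname{int}\,[\,g(y)+g'(y)(C-y)+K\,].\tag{2.2}$$
*If $z\in C$ and $\langle\lambda,g'(y)(z-y)\rangle\le0$ for all $\lambda\in\Lambda(y)$, then $z-y\in T_A(y)$.*

## 3 A Constraint Qualification for Nonconvex Systems

We consider the problem
$$\begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in A=C\cap g^{-1}(-K),\end{cases}$$
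under either of the following hypotheses.

**(H1)** $B_\lambda$ is closed and convex for every $\lambda\in K^+$.

**(H2)** $X$ is a Banach space, $Y=\mathbb R^m$, $g$ is continuously Fréchet differentiable, and every $y\in A$ is *nondegenerate*:
$$\nu\in\operatorname{span}\Lambda(y),\quad \nu\circ g'(y)\in N_C(y)\quad\Longrightarrow\quad\nu=0.\tag{3.1}$$

Every continuous $K$-convex $g$ satisfies (H1). For $C=X$ and $K=\mathbb R^p_+\times\{0\}$, condition (3.1) is LICQ. For finitely many $C^\infty$ inequalities on $C=X=\mathbb R^n$, it holds on the whole feasible set for almost every right-hand side [15].

**Definition 3.1.** The system $\{g(x)\in-K\mid x\in C\}$ satisfies the *visibility condition* (VC) if, whenever $y\in A$, $z\in C$, $(y,z]\cap A=\emptyset$ and $\lambda\in\Lambda(y)$,
$$\liminf_{t\downarrow0}\frac{\lambda\circ g(y+t(z-y))}{t}>0\quad\Longrightarrow\quad\lambda\circ g(z)>0.$$
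It satisfies *V-CCCQ* if VC holds and $S$ is $w^*$-closed.

We prepare several lemmas. The first gives a criterion for $S$ to be dense in $\operatorname{epi}\delta_A^*$.

**Lemma 3.2.** *Suppose that for every polytope $P$ disjoint from $D$ there is $(w,\gamma)\in S$ with $w>\gamma$ on $P$. Then $\operatorname{cl}S=\operatorname{epi}\delta_A^*$ in the $w^*$-topology.*

*Proof.* Let $(v,\alpha)\in\operatorname{epi}\delta_A^*$. If $v=0$, then $(v,\alpha)\in S$. Otherwise fix $a\in A$, a vector $e$ with $v(e)=1$, and $\beta>\alpha$. Put $b=\beta-v(a)>0$.

Given $x_1,\dots,x_k\in\ker v$ and $R>0$, the polytope $P=\operatorname{co}\{a+be\pm Rx_j\mid j\le k\}$ misses $D$, because $v=\beta$ on $P$. The corresponding $(w,\gamma)\in S$ satisfies
$$w(a)+b\,w(e)-R|w(x_j)|>\gamma\ge w(a)\qquad(j\le k).$$
Thus $w(e)>0$, and we may rescale so that $w(e)=1$. Then $|w(x_j)|<b/R$ and $(w,w(a)+b)\in S$. Since $X=\ker v\oplus\mathbb Re$, such pairs meet every $w^*$-neighbourhood of $(v,\beta)$. Finally, let $\beta\downarrow\alpha$. □

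The next proof adapts the connectedness argument for Sion's minimax theorem [14] given by Komiya [9].

**Lemma 3.3.** *Under* (H1), *VC holds and $\operatorname{cl}S=\operatorname{epi}\delta_A^*$.*

*Proof.* If the lower limit in Definition 3.1 is positive, then $[y,z]\not\subset B_\lambda$. As $B_\lambda$ is convex and contains $y$, we get $z\notin B_\lambda$. This proves VC.

Let $P$ be a polytope disjoint from $D=A$. By compactness, $P\cap B_{\lambda_1}\cap\dots\cap B_{\lambda_k}=\emptyset$ for some $\lambda_j\in K^+$. Take $k$ minimal, and suppose that $k\ge2$. For $t\in[0,1]$, put
$$Z_t=P\cap B_{(1-t)\lambda_1+t\lambda_2}\cap B_{\lambda_3}\cap\dots\cap B_{\lambda_k}.$$
These sets are compact and convex, and they are nonempty by minimality. Also $Z_t\subset Z_0\cup Z_1$ and $Z_0\cap Z_1=\emptyset$. Being connected, $Z_t$ meets exactly one of $Z_0$ and $Z_1$.

On $Z_0$ we have $\lambda_1\circ g\le0<\lambda_2\circ g$. So $Z_t\cap Z_0$ decreases with $t$ and equals $\bigcap_{s<t}(Z_s\cap Z_0)$ for $t>0$. By compactness, $\{t\mid Z_t\cap Z_0\ne\emptyset\}$ is closed. The same holds for $Z_1$, which contradicts the connectedness of $[0,1]$.

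Hence $k=1$. Strong separation of $P$ from $B_{\lambda_1}$ gives the hypothesis of Lemma 3.2. □

We turn to (H2). Since nearest points may not exist, we use a substitute in the spirit of Bishop and Phelps [2].

**Lemma 3.4.** *In a Banach space, let $F$ be closed and $P$ compact and convex, both nonempty, with $\delta=\operatorname{dist}(F,P)>0$. Then there are an open convex set $O\supset P$ disjoint from $F$ and a point $y\in F\cap\operatorname{cl}O$ with $\operatorname{dist}(y,P)\le2\delta$.*

*Proof.* Choose $\varepsilon>0$ with $\varepsilon(2\delta+\operatorname{diam}P)<\delta$. Theorem 2.1 gives $y\in F$ with $\operatorname{dist}(y,P)\le2\delta$ which minimizes the continuous convex function $\psi=\operatorname{dist}(\cdot,P)+\varepsilon\|\cdot-y\|$ on $F$. On $P$ we have $\psi<\delta\le\psi(y)$. Take $O=\{x\mid\psi(x)<\psi(y)\}$. □

Under (H2), call $(y,\lambda)$ a *normal pair* if $y\in A$, $\lambda\in\Lambda(y)$ and $\|\lambda\|=1$. The set of normal pairs is closed. Put
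$$\ell_{y,\lambda}(z)=\langle\lambda,g'(y)(z-y)\rangle.$$
The pair is *supporting* if $\ell_{y,\lambda}\le0$ on $A$. It *faces* $z\in C$ if $\ell_{y,\lambda}(z)>0$ and $(y,z]\cap A=\emptyset$. Thus VC says that $\lambda\circ g(z)>0$ whenever $(y,\lambda)$ faces $z$.

If $a\in A$ and $\ell_{y,\lambda}(a)>0$, then $\lambda\circ g>0$ on an initial part of $(y,a]$. Hence $(y,a]$ has a first point in $A$.

**Lemma 3.5.** *Under* (H2), *condition* (2.2) *holds at every $y\in A$, and the following statements hold.*

(i) *Let $(y,\lambda)$ face $z$. If $(\tilde y,\tilde\lambda,\tilde z)\in X\times K^+\times X$ is close enough to $(y,\lambda,z)$ and $\tilde\lambda\circ g(\tilde y)\ge0$, then $\langle\tilde\lambda,g'(\tilde y)(\tilde z-\tilde y)\rangle>0$ and $(\tilde y,\tilde z]\cap A=\emptyset$.*

(ii) *Let $O$ be an open convex set meeting $C$, let $y\in A\cap\operatorname{cl}O$, and suppose that $O$ misses $A$ near $y$. Then some normal pair $(y,\lambda)$ satisfies $\ell_{y,\lambda}>0$ on $O\cap C$. If $O\cap A=\emptyset$, this pair faces every point of $O\cap C$.*

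(iii) *Let $(y,\lambda)$ be a normal pair with $\ell_{y,\lambda}$ positive somewhere on $C$, and let $\mu\in K^+$ be a unit vector. Suppose that, for each $w\in C$ with $\ell_{y,\lambda}(w)>0$, we have $\mu\circ g(y+t(w-y))>0$ for all small $t>0$. Then $\mu=\lambda$.*

*Proof.* If (2.2) fails, some $\nu\ne0$ is nonnegative on the convex set $g(y)+g'(y)(C-y)+K\subset\mathbb R^m$. Then $\nu\in\Lambda(y)$ and $-\nu\circ g'(y)\in N_C(y)$, contrary to (3.1).

(i) By continuity of $g'$, there is $\tau\in(0,1)$ such that, for all nearby triples, $t\mapsto\tilde\lambda\circ g(\tilde y+t(\tilde z-\tilde y))$ has positive derivative on $[0,\tau]$. This function is therefore positive on $(0,\tau]$. The rest of the segment is close to the compact set $[y+\tau(z-y),z]$, which misses the closed set $A$.

(ii) For every $z\in O$ we have $(y,z]\subset O$. Since $O$ is open and misses $A$ near $y$, it follows that $z-y\notin T_A(y)$. By Theorem 2.2, the convex set $g'(y)((O\cap C)-y)$ misses the cone
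$$\{u\in\mathbb R^m\mid\langle\nu,u\rangle\le0\text{ for all }\nu\in\Lambda(y)\}.$$
Separation in $\mathbb R^m$ gives a unit vector $\lambda\in\Lambda(y)$ with $\ell_{y,\lambda}\ge0$ on $O\cap C$. A zero of $\ell_{y,\lambda}$ in $O\cap C$ would be a local, hence global, minimizer on $C$. Then $-\lambda\circ g'(y)\in N_C(y)$, contrary to (3.1).

(iii) Letting $t\downarrow0$ shows that $\mu\in\Lambda(y)$. Dividing by $t$ then shows that $\ell_{y,\mu}(w)\ge0$ whenever $w\in C$ and $\ell_{y,\lambda}(w)>0$. By convexity and continuity, this remains true when $\ell_{y,\lambda}(w)\ge0$. The Lagrange multiplier theorem under Slater's condition gives $c\ge0$ with $\ell_{y,\mu}-c\,\ell_{y,\lambda}\ge0$ on $C$. Thus $(c\lambda-\mu)\circ g'(y)\in N_C(y)$. By (3.1), $\mu=c\lambda$, and so $c=1$. □

**Lemma 3.6.** *Assume* (H2) *and VC. Let $c,c'\in A$ be distinct, with $(c,c')\cap A=\emptyset$. Then there are normal pairs $(y_k,\lambda_k)$ facing $(y_k+c')/2$ with $y_k\to c$. Moreover, $\Lambda(c)\cap\Lambda(c')\ne\{0\}$.*

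*Proof.* Let $E$ be the closed ball with centre $c$ and radius $\frac23\|c'-c\|$. Apply Lemma 3.4 to $F=A\cap E$ and $P_k=[c+(c'-c)/k,\,c']$, obtaining $y_k$ and $O_k$. Since $\operatorname{dist}(y_k,[c,c'])\to0$ and $F\cap[c,c']=\{c\}$, we have $y_k\to c$.

For large $k$, the segment $[y_k,(y_k+c')/2]$ lies in $\operatorname{int}E$. Lemma 3.5(ii) gives a normal pair with $\ell_{y_k,\lambda_k}(c')>0$. As $(y_k,c']\subset O_k$ misses $F$, this pair faces $(y_k+c')/2$.

Let $y_k'$ be the first point of $A$ on $(y_k,c']$. It lies beyond the midpoint, so $y_k'\to c'$. By VC, $\lambda_k\circ g>0$ on $(y_k,y_k')$, whence $\lambda_k\in\Lambda(y_k')$. Any cluster point of $(\lambda_k)$ is a unit vector in $\Lambda(c)\cap\Lambda(c')$. □

The next lemma says that a multiplier can vary only where it supports the whole feasible set.

**Lemma 3.7.** *Assume* (H2) *and VC, and let $(y,\lambda)$ be a normal pair which is not supporting. Then every normal pair $(\tilde y,\tilde\lambda)$ close enough to $(y,\lambda)$ has $\tilde\lambda=\lambda$. In particular, $\dim\Lambda(y)=1$.*

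*Proof.* Take $a\in A$ with $\ell_{y,\lambda}(a)>0$, and let $p$ be the first point of $A$ on $(y,a]$. Then $(y,\lambda)$ faces $(y+p)/2$. Lemma 3.6, with $c=p$ and $c'=y$, gives a normal pair $(q,\mu)$ facing $(y+q)/2$, with $q$ as close to $p$ as we wish. By Lemma 3.5(i), we may choose it so that $(y,\lambda)$ also faces $(y+q)/2$. Fix this pair.

Let $(\tilde y,\tilde\lambda)$ be a normal pair near $(y,\lambda)$, and let $z\in C$ be near $q$ with $\mu\circ g(z)>0$. Apply Lemma 3.5(i) to the two triples
$$(\tilde y,\tilde\lambda,(\tilde y+z)/2)\quad\text{and}\quad(z,\mu,(\tilde y+z)/2).$$
It shows that $\ell_{\tilde y,\tilde\lambda}(z)>0$ and that both halves of $(\tilde y,z)$ miss $A$. Since $z\notin A$, the pair $(\tilde y,\tilde\lambda)$ faces $z$. So $\tilde\lambda\circ g(z)>0$ by VC.

If $w\in C$ and $\ell_{q,\mu}(w)>0$, this applies to $z=q+t(w-q)$ for all small $t>0$. Lemma 3.5(iii) at $(q,\mu)$ gives $\tilde\lambda=\mu$. The choice $(\tilde y,\tilde\lambda)=(y,\lambda)$ is allowed, so $\mu=\lambda$.

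Finally, if $\nu\in\Lambda(y)$ were linearly independent of $\lambda$, normalizing $\lambda+\varepsilon\nu$ would contradict the first assertion. □

We now pass from local to global rigidity.

**Theorem 3.8.** *Assume* (H2) *and VC, and let $x\in D\setminus A$. Then there is $\lambda\in K^+$ such that $\lambda\circ g(z)>0$ for every $z\in C$ with $[x,z]\cap A=\emptyset$.*

*Proof.* For each such $z$, Lemmas 3.4 and 3.5(ii) give a normal pair facing every point of $[x,z]$. By VC, it therefore suffices to show that any two pairs $(y_1,\lambda_1)$ and $(y_2,\lambda_2)$ facing $x$ satisfy $\lambda_1=\lambda_2$. Neither pair is supporting, since $x\in D$.

Suppose first that $K^+$ contains a line. This line lies in every $\Lambda(y)$, so Lemma 3.7 gives $\lambda_2=\pm\lambda_1$. Both are positive at $g(x)$ by VC, and hence they are equal.

From now on, let $K^+$ contain no line, so that $\operatorname{int}K\ne\emptyset$.

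*Step 1: moving $x$.* The set $A^\circ=C\cap g^{-1}(-\operatorname{int}K)$ is open relative to $C$. It is also dense in $A$. Indeed, for $c\in A$, condition (2.2) gives $w\in C$ with $u=g(c)+g'(c)(w-c)\in-\operatorname{int}K$. Then, for small $t>0$,
$$g(c+t(w-c))=(1-t)g(c)+t(u+o(1))\in-\operatorname{int}K.$$
Thus $\operatorname{co}A^\circ$ is dense in $D$. By Lemma 3.5(i), we may replace $x$ by a nearby point of $\operatorname{co}A^\circ$ which is still faced by both pairs. In particular, we still have $x\notin A$.

*Step 2: a locally constant multiplier.* Put $\Delta=\operatorname{co}\{x,y_1,y_2\}\subset C$ and
$$V=\{c\in A\cap\Delta\mid[x,c]\cap A^\circ=\emptyset\}.$$
This set is compact and contains $y_1$ and $y_2$.

Let $c\in V$ and $t_k\downarrow0$. Since $c+t_k(x-c)\notin A^\circ$, there are unit vectors $\nu_k\in K^+$ with
$$\nu_k\circ g(c+t_k(x-c))\ge0\ge\nu_k\circ g(c).$$
A cluster point $\nu$ of $(\nu_k)$ belongs to $\Lambda(c)$ and satisfies $\ell_{c,\nu}(x)\ge0$.

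The pair $(c,\nu)$ is not supporting. Otherwise, since $x\in\operatorname{co}A^\circ$, the function $\ell_{c,\nu}$ would vanish at some point of $A^\circ$. That point would be a local, hence global, maximizer on $C$. This gives $\nu\circ g'(c)\in N_C(c)$, contrary to (3.1).

By Lemma 3.7, $\Lambda(c)$ is a ray. Denote its unit vector by $\lambda(c)$. The map $c\mapsto\lambda(c)$ from $V$ to the unit sphere has closed graph, so it is continuous. By Lemma 3.7 again, it is locally constant.

*Step 3: constancy.* The set $\Pi$ of pairs of points $c,c'\in V$ with $\lambda(c)\ne\lambda(c')$ is compact. Suppose that it is nonempty. Choose a member minimizing the area of $\operatorname{co}\{x,c,c'\}$, measured in a fixed Euclidean structure on $\operatorname{aff}\Delta$. Among such members, minimize $\|c-c'\|$. By Lemma 3.6, there is $a\in A\cap(c,c')$.

If the area is zero, then $a\in[x,c]\cup[x,c']$, so $a\in V$. Since $\lambda(a)$ differs from $\lambda(c)$ or from $\lambda(c')$, we obtain a member of $\Pi$ with zero area and smaller distance.

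If the area is positive, let $c''$ be the first point of $A$ on the segment from $x$ to $a$. It is a limit of points of $C\setminus A$, so $c''\notin A^\circ$, and hence $c''\in V$. Both $\operatorname{co}\{x,c,c''\}$ and $\operatorname{co}\{x,c'',c'\}$ have smaller area, and one of them comes from a member of $\Pi$.

Both cases contradict minimality. Hence $\lambda_1=\lambda(y_1)=\lambda(y_2)=\lambda_2$. □

**Lemma 3.9.** *Assume* (H2) *and VC. If an open convex set $O$ misses $A$ and $\operatorname{cl}O$ meets $D$, then $O\cap B_\lambda=\emptyset$ for some $\lambda\in K^+$. Moreover, $\operatorname{cl}S=\operatorname{epi}\delta_A^*$.*

*Proof.* If $O\cap C=\emptyset$, take $\lambda=0$. Otherwise let $x\in D\cap\operatorname{cl}O$. If $x\in A$, use Lemma 3.5(ii) and VC. If $x\notin A$, then $[x,z]\cap A=\emptyset$ for all $z\in O$, and Theorem 3.8 applies.

Let $P$ be a polytope disjoint from $D$. Lemma 3.4 gives an open convex set $O\supset P$ which misses $D$ and whose closure meets $D$. Choose $(w,\gamma)$ with $w\le\gamma$ on $D$ and $w>\gamma$ on $O$. The first assertion applies to the half-space $\{w>\gamma\}$, so $(w,\gamma)\in S$. Now use Lemma 3.2. □

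The last lemma gives the necessity of VC.

**Lemma 3.10.** *Assume* (H2). *If surrogate min-max duality holds for every real-valued continuous convex function attaining its minimum on $A$, then VC holds. If $X$ is a Hilbert space and $g'$ is locally Lipschitz, it suffices to assume this for continuous convex quadratic functions.*

*Proof.* Let $(y,\lambda)$ face $z$. After a translation, $y=0$. Write $h=\lambda\circ g$ and $\ell=h'(0)$. It suffices to find an objective $f$ of the stated kind, minimized on $A$ at $0$, such that
$$z\in U_f,\qquad tw\in U_f\ \text{ for small }t>0\text{ whenever }\ell(w)>0.\tag{3.2}$$
Indeed, (2.1) then gives a unit vector $\mu\in K^+$ with $\mu\circ g>0$ on $U_f\cap C$. Lemma 3.5(iii) gives $\mu=\lambda$, so $\lambda\circ g(z)>0$.

For small $t\ge0$, put
$$\omega(t)=\int_0^t\sup_{\|x\|\le s}\|h'(x)-\ell\|\,ds.$$
Then $\omega$ is convex and nondecreasing, $\omega(t)=o(t)$, and $h(x)\ge\ell(x)-\omega(\|x\|)$ near $0$.

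Choose $\tau\in(0,1)$ and then $r>0$ so small that $h'(x+tz)z>0$ for $\|x\|<r$ and $0\le t\le\tau$. We also require that $\omega$ be finite on $[0,r]$ and that $r<\operatorname{dist}([\tau z,z],A)$. Put
$$W=\{x\mid\|x\|<r,\ \ell(x)>\omega(\|x\|)\},\qquad U=W+[0,z].$$
The set $U$ is open and convex. It misses $A$: for $x\in W$, we have $h(x+tz)\ge h(x)>0$ when $t\le\tau$, and the choice of $r$ covers $\tau\le t\le1$.

If $\ell(w)>0$, then $tw\in W$ for small $t>0$. In particular, $z\in U$ and $0\in\operatorname{cl}U$. Let $f(x)$ be the Minkowski functional of $U-z$ evaluated at $x-z$. Then $f$ is continuous and convex, $f(0)=1=\min_Af$, and $U_f=U$. So (3.2) holds.

In the Hilbert case, choose $\eta\in(0,1)$ with $(0,(1+\eta)z]\cap A=\emptyset$. Put $s=s(x)=\ell(x)/\ell(z)$ and, for $M>0$,
$$f(x)=s(s-1-\eta)+M\|x-sz\|^2.$$
If $f(x)<0$, then $0<s<1+\eta$ and $\|x-sz\|^2<2s/M$. Hence $\|x\|^2\le2s^2\|z\|^2+4s/M$.

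Near $0$ we have $h(x)\ge s\,\ell(z)-L\|x\|^2$ for some $L$. Thus, for a small fixed $\tau>0$ and all large $M$, the conditions $f(x)<0$ and $s\le\tau$ imply $h(x)>0$. If $f(x)<0$ and $s\ge\tau$, then $x$ is within $2/\sqrt M$ of $[\tau z,(1+\eta)z]$, so $x\notin A$ for large $M$. Therefore $f(0)=0=\min_Af$, and (3.2) follows from the formula for $f$. □

We can now prove the main theorem.

**Theorem 3.11.** *Assume* (H1) *or* (H2). *Then the following are equivalent:*

(i) *$\{g(x)\in-K\mid x\in C\}$ satisfies V-CCCQ;*

(ii) *every usc quasiconvex $f:X\to\overline{\mathbb R}$ satisfies*
$$\inf_{x\in A}f(x)=\max_{\lambda\in K^+}\inf\{f(x)\mid x\in C,\ \lambda\circ g(x)\le0\};$$

(iii) *the equality in* (ii) *holds for every real-valued continuous convex $f$;*

(iv) *surrogate min-max duality holds for every usc quasiconvex $f$ attaining its minimum on $A$;*

(v) *for some $x_0\in A$, every usc quasiconvex $f$ minimized on $A$ at $x_0$ satisfies*
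$$f(x_0)=\sup_{\lambda\in K^+}\inf\{f(x)\mid x\in C,\ \lambda\circ g(x)\le0\}.$$

*Under* (H1), *statement* (i) *reduces to the $w^*$-closedness of $S$, statement* (iii) *may be restricted to $X^*$, and* (iv) *and* (v) *may be restricted to quasiaffine functions.*

*Under* (H2), *if $X$ is a Hilbert space and $g'$ is locally Lipschitz, then* (iii) *may be restricted to continuous convex polynomials of degree at most two.*

*Proof.* (i)⇒(ii). By Lemma 3.3 or Lemma 3.9, $S=\operatorname{epi}\delta_A^*$. We verify (2.1), and may assume $U_f\ne\emptyset$. If $U_f$ misses $D$, there is $(v,\alpha)$ with $v\le\alpha$ on $D$ and $v>\alpha$ on $U_f$. Since $(v,\alpha)\in S$, some $B_\lambda$ misses $U_f$. If $U_f$ meets $D$, then $D\ne A$. So (H2) holds, and Lemma 3.9 applies.

The implications (ii)⇒(iv)⇒(v) are immediate.

(v)⇒(iii). As in [18], we test with an objective that is constant on $A$. Given $f$, let $f_0=0$ on $U_f$ and $f_0=1$ elsewhere. Then $f_0$ is usc and quasiconvex, and $f_0=1$ on $A$. By (v), $\inf_{B_\lambda}f_0>0$ for some $\lambda$, which is (2.1).

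(iii)⇒(i). Linear objectives give $S=\operatorname{epi}\delta_A^*$, so $S$ is $w^*$-closed. VC follows from Lemma 3.3 or Lemma 3.10.

Under (H1), the last implication uses only $f\in X^*$, and for such $f$ the function $f_0$ is quasiaffine. In the Hilbert case, it uses only linear functions and the quadratic functions of Lemma 3.10. This proves the remaining assertions. □

**Remark 3.12.** For continuous $K$-convex $g$, V-CCCQ coincides with S-CCCQ. Hence Theorem 3.11 contains all the equivalences of [18, Theorem 3.3].

## 4 Comparisons

For convex constraints, min-max duality with convex objectives is characterized by the condition S-BCQ of [16]. Under (H2), VC plays this role.

**Theorem 4.1.** *Under* (H2), *the following are equivalent:*

(i) *VC holds;*

(ii) *surrogate min-max duality holds for every real-valued continuous convex function attaining its minimum on $A$.*

*If $D$ is weakly compact, they are also equivalent to V-CCCQ.*

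*Proof.* Lemma 3.10 gives (ii)⇒(i). Conversely, let $f$ be as in (ii), with minimizer $y$. If $U_f\ne\emptyset$, then $y\in\operatorname{cl}U_f$ by convexity, and Lemma 3.9 gives (2.1).

If $D$ is weakly compact, every $v\in X^*\setminus\{0\}$ attains its supremum on $D$. Under VC, Lemma 3.9 applies to $\{v>\delta_A^*(v)\}$. Hence $S=\operatorname{epi}\delta_A^*$. □

Thus, for nondegenerate systems with bounded feasible set in a reflexive space, VC alone characterizes all the dualities of Theorem 3.11. Table 1 summarizes the characterizations.

| constraints | objectives | strong duality | min-max duality |
|---|---|---|---|
| continuous $K$-convex | continuous convex | S-CCCQ [16] | S-BCQ [16] |
| continuous $K$-convex | usc quasiconvex | S-CCCQ [16] | S-CCCQ [18] |
| (H1) | usc quasiconvex | $S$ closed | $S$ closed |
| (H2) | continuous convex | V-CCCQ | VC |
| (H2) | usc quasiconvex | V-CCCQ | V-CCCQ |

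Table 1. Conditions characterizing surrogate duality

If duality is required for every right-hand side, a convexity property of $g$ becomes necessary.

**Corollary 4.2.** *Let $C=X$ be a Banach space, $Y=\mathbb R^m$ and $\dim K^+\ge2$. Let $g$ be $C^1$ with $g'(x)$ surjective for all $x$. Then statement* (ii) *of Theorem 4.1 holds for every feasible system $\{g(x)-b\in-K\}$, $b\in\mathbb R^m$, if and only if $\lambda\circ g$ is quasiconvex for every $\lambda\in K^+$.*

*Proof.* All these systems satisfy (H2). If every $\lambda\circ g$ is quasiconvex, they also satisfy (H1), and hence VC.

Conversely, fix $y\in X$ and take $b=g(y)$, so that $\Lambda(y)=K^+$. By Theorem 4.1 and Lemma 3.7, every normal pair $(y,\lambda)$ is supporting. It therefore faces every $z$ with $\ell_{y,\lambda}(z)>0$. By VC,
$$\lambda\circ g(z)\le\lambda\circ g(y)\quad\Longrightarrow\quad\langle\lambda,g'(y)(z-y)\rangle\le0.$$
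For a differentiable function, the validity of this implication for all $y$ and $z$ is equivalent to quasiconvexity [1]. □

In the following examples, $C=X$.

**Example 4.3** (V-CCCQ with a nonconvex feasible set)**.** Let $X=\mathbb R^2$, $K=\mathbb R^3_+$, $c=(1,0)$ and
$$g(x)=(\|x-c\|^2-9,\ \|x+c\|^2-9,\ 1-\|x\|^2).$$
The set $A$ is a compact lens with a circular hole, and LICQ holds on $A$. At a normal pair on the outer boundary, $\lambda\circ g$ is convex. A normal pair on the unit circle has $\lambda=(0,0,1)$ and faces only points of the open unit disc. Hence VC holds. By Theorems 4.1 and 3.11, surrogate strong duality holds for every usc quasiconvex objective.

**Example 4.4** ($S$ closed and not VC)**.** Let $X=\mathbb R^2$, $K=\mathbb R^2_+$, $c=(3,0)$ and
$$g(x)=(25-\|x-c\|^2,\ 25-\|x+c\|^2).$$
Then (H2) holds and $\operatorname{co}A=\mathbb R^2$, so $S=\{0\}\times\mathbb R_+$ is closed. For quasiaffine $f$, the complement of $U_f$ is convex and contains $A$. Hence $U_f=\emptyset$, and strong duality holds for $f$.

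Now let $f(x)=x_1^2+16x_2^2$. If $f(x)<64$ and $x_1\ge0$, then $x_1<8$ and
$$-g_1(x)<\tfrac{15}{16}x_1^2-6x_1-12\le0.$$
By symmetry, $\min_Af=f(8,0)=64$. On the other hand, if $\lambda_1+\lambda_2=1$, then
$$\lambda\circ g(t,0)=16+6(\lambda_1-\lambda_2)t-t^2$$
has a root with $|t|\le4$. So the dual value is at most $16$, and VC fails. In particular, linear and quasiaffine objectives are not sufficient tests under (H2).

**Example 4.5** (VC and $S$ not closed)**.** Let $X=\mathbb R^2$, and let $K$ be the positive semidefinite cone in the space of symmetric $2\times2$ matrices. Take a smooth $\chi:\mathbb R^2\to[0,1]$ with compact support in the open negative quadrant and $\chi(-1,-1)=1$. Put $\varphi(x)=x_2(1-\chi(x))$ and
$$g(x)=-\begin{pmatrix}x_1&1\\1&\varphi(x)\end{pmatrix}.$$
Then $A=\{x\mid x_1>0,\ x_1x_2\ge1\}$. At a boundary point $(1/t,t)$, the cone $\Lambda$ is generated by $\lambda=uu^T$ with $u=(t,-1)^T$, and
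$$\lambda\circ g(z)=2t-t^2z_1-\varphi(z).$$
Its gradient at that point is nonzero, so (H2) holds. This function equals its linearization off the support of $\chi$, and is positive on that support. Hence VC holds.

Let $f(x)=x_2$, so that $\inf_Af=0$. Strong duality would give a positive semidefinite $\lambda$ with
$$\lambda_{11}x_1+2\lambda_{12}+\lambda_{22}\varphi(x)<0\quad\text{whenever }x_2<0.$$
Letting $x_1\to\infty$ gives $\lambda_{11}=0$, and hence $\lambda_{12}=0$. The inequality then fails at $(-1,-1)$. By Theorem 3.11, $S$ is not closed.

**Example 4.6** (nondegeneracy cannot be weakened to (2.2))**.** Let $X=\mathbb R$ and $K=\mathbb R^2_+$. Put
$$h(x)=1-x^2,\qquad k(x)=4x\max\{h(x),0\}^2,\qquad g=(h+k,\ h-k).$$
Then $g$ is $C^1$, and $A=\{x\mid|x|\ge1\}=B_{(1,1)}$. So strong duality holds for every objective. Condition (2.2) holds on $A$, but (3.1) fails at $\pm1$. For $y=1$, $z=\frac12$ and $\lambda=(0,1)$, we have $(y,z]\cap A=\emptyset$ and $g_2'(y)(z-y)=1$, whereas $g_2(z)=-\frac38$. Thus VC fails.

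## References

[1] K. J. Arrow and A. C. Enthoven, Quasi-concave programming, *Econometrica* 29 (1961) 779–800.

[2] E. Bishop and R. R. Phelps, The support functionals of a convex set, *Proc. Sympos. Pure Math.* 7 (1963) 27–35.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[5] D. Fang, X. Luo and X. Wang, Strong and total Lagrange dualities for quasiconvex programming, *J. Appl. Math.* (2014), Article 453912.

[6] F. Glover, Surrogate constraint duality in mathematical programming, *Oper. Res.* 23 (1975) 434–451.

[7] H. J. Greenberg and W. P. Pierskalla, Surrogate mathematical programming, *Oper. Res.* 18 (1970) 924–939.

[8] V. Jeyakumar, Constraint qualifications characterizing Lagrangian duality in convex optimization, *J. Optim. Theory Appl.* 136 (2008) 31–41.

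[9] H. Komiya, Elementary proof for Sion's minimax theorem, *Kodai Math. J.* 11 (1988) 5–7.

[10] D. G. Luenberger, Quasi-convex programming, *SIAM J. Appl. Math.* 16 (1968) 1090–1095.

[11] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi and F. Serrano, On generalized surrogate duality in mixed-integer nonlinear programming, arXiv:1912.00356.

[12] J. P. Penot and M. Volle, Surrogate programming and multipliers in quasi-convex programming, *SIAM J. Control Optim.* 42 (2004) 1994–2003.

[13] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976) 497–513.

[14] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958) 171–176.

[15] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* 4 (1979) 425–430.

[16] S. Suzuki and D. Kuroiwa, Necessary and sufficient constraint qualification for surrogate duality, *J. Optim. Theory Appl.* 152 (2012) 366–377.

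[17] S. Suzuki and D. Kuroiwa, Some constraint qualifications for quasiconvex vector-valued systems, *J. Global Optim.* 55 (2013) 539–548.

[18] S. Suzuki and D. Kuroiwa, A constraint qualification characterizing surrogate duality for quasiconvex programming, *Pac. J. Optim.* 12 (2016) 87–100.

[19] S. Suzuki, D. Kuroiwa and G. M. Lee, Surrogate duality for robust optimization, *European J. Oper. Res.* 231 (2013) 257–262.
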